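# A Cramér–Wold theorem without moments: the trade-off between tails and directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuesta-Albertos, Fraiman and Ransford showed that a probability measure on $\mathbb R^d$ satisfying the Carleman condition is determined by its projections onto any set of lines lying in no projective hypersurface. We replace the Carleman condition by a weaker one, which couples the tail of the measure to the thickness of the set of lines, as measured by homogeneous polynomials. For each such set of lines, the new theorem covers some measures with no finite moments. Given a tail bound and a thickness profile, our condition is necessary and sufficient for all sets of that thickness to determine all measures obeying the bound. It is also necessary and sufficient for each individual set of lines in the plane whose slopes form a convex sequence in $(0,1)$ tending to zero.

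## 1. Introduction

Let $P$ be a Borel probability measure on $\mathbb R^d$, $d\ge2$. Cramér and Wold [9] showed that $P$ can be recovered from its projections onto all lines through the origin. Fewer lines suffice if $P$ has little mass near infinity. This paper determines how the two requirements trade against each other.

In the plane, any infinite set of lines suffices if $P$ has bounded support (Rényi [14]), or if its moments satisfy the Carleman condition (Gilbert [12]). Bélisle, Massé and Ransford [2] treated projections onto hyperplanes. Cuesta-Albertos, Fraiman and Ransford [10, Theorem 3.1] proved that, under the Carleman condition, any set of lines in $\mathbb R^d$ lying in no projective hypersurface determines $P$ among all probability measures. For sets of directions of positive measure, Cholaquidis and Hernández-Banadik [8] assume instead that the projections are moment-determinate. Cholaquidis [7] obtains sharp stability estimates for measures on a ball.

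These results use finite moments of all orders, and their hypothesis on $P$ does not weaken as the set of lines grows. We measure the size of a set of lines by a non-increasing sequence $(\kappa_n)$ in $[0,1)$. The set is *$\kappa$-thick* if, for large $n$, every homogeneous polynomial of degree $n$ with maximum modulus $1$ on the unit sphere exceeds $\kappa_n^n$ in modulus at one of its directions. Suppose that $P(\|x\|>r)\le T(r)$ for large $r$, where $T$ decreases to zero. Our condition is that, for every positive sequence $(r_n)$ with $\sum 1/r_n<\infty$,

$$T(r_n)^{1/n}\le \kappa_n+\sum_{k\ge n}\frac1{r_k}\qquad\text{for infinitely many } n. \tag{C$_\kappa$}$$

In §3 we prove that, under $(\mathrm C_\kappa)$, every $\kappa$-thick set of lines determines $P$. This contains [10, Theorem 3.1], and strictly extends it for every set of lines to which that theorem applies.

In §4 we prove the converse: if $(\mathrm C_\kappa)$ fails, then some $\kappa$-thick set fails to determine some measure obeying the tail bound. In the plane, lines whose slopes form a convex null sequence $(w_n)$ in $(0,1)$ determine all measures obeying the bound exactly when $(\mathrm C_w)$ holds. Thus sets of lines that are interchangeable in Gilbert's theorem can differ in strength. For example, some measure is determined by the slopes $e^{-n}$ but not by the slopes $e^{-n^2}$. In §5 we draw a consequence for Hilbert spaces.

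The methods come from quasi-analyticity. Constant positive $\kappa$ corresponds to the logarithmic integral in Beurling's uniqueness theorem [3], from which the case of direction sets of positive measure can also be deduced. The case $\kappa=0$ is related to weighted polynomial approximation, where Borichev [4] showed that a monotone weight can behave differently from its log-convex minorant. Our main concern is the scale between these two extremes. The stepwise propagation in §3 follows an idea of Bang [1], and combines Taylor's formula with polynomial growth estimates in the manner of Borichev, Nazarov and Sodin [5, §2]. Their construction of deep zeros [5, Theorem B] is a precursor of the construction in §4.

## 2. Preliminaries

A *cone* is a non-empty union of lines through the origin. As in [10], let $\mathcal E(P,Q)$ be the set of $u$ such that $\langle u,\cdot\rangle$ has the same law under $P$ and $Q$. Equivalently, the two characteristic functions agree on $\mathbb Ru$.

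A *tail function* is a non-increasing $T:(0,\infty)\to[0,1]$ tending to $0$. Put $T_P(r):=P(\|x\|>r)$, and let $\mathcal P_T$ be the set of Borel probability measures with $T_P(r)\le T(r)$ for all large $r$. A cone $E$ *determines* $P$ if the only Borel probability measure $Q$ with $E\subset\mathcal E(P,Q)$ is $P$. It *determines* $\mathcal P_T$ if it determines each member of $\mathcal P_T$.

For a cone $E$ and $n\ge0$, set

$$\delta_n(E):=\min_p\ \sup\{|p(u)|:u\in E,\ \|u\|=1\},$$

where $p$ ranges over the real homogeneous polynomials of degree $n$ with $\max_{\|u\|=1}|p(u)|=1$. The Remez constant used in [7] is $\sup_{n\ge1}\delta_n^{-1/n}$. Multiplying $p$ by $\langle v,\cdot\rangle$, where $v$ is a unit vector with $|p(v)|=1$, shows that $\delta_{n+1}\le\delta_n\le1$.

A *profile* is a non-increasing sequence $\kappa=(\kappa_n)_{n\ge1}$ in $[0,1)$. Thus $E$ is $\kappa$-thick when $\delta_n(E)>\kappa_n^n$ for all large $n$. In particular, $E$ is $0$-thick exactly when it lies in no *projective hypersurface*, that is, in no zero set of a non-zero homogeneous polynomial.

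We use three classical facts about polynomials (see [11]).

- *Chebyshev's inequality.* If $\deg p\le n$ and $|p|\le1$ on $[-1,1]$, then $|p(y)|\le(|y|+\sqrt{y^2-1})^n$ for real $y$ with $|y|\ge1$. Hence, for intervals $I\subset J$,
$$\max_J|p|\le(4|J|/|I|)^n\max_I|p|. \tag{1}$$
Complex coefficients are allowed, as one sees by rotating and taking real parts.
- *Bernstein's inequality.* A trigonometric polynomial of degree $n$ bounded by $1$ has derivative bounded by $n$.
- *Jackson's theorem.* An $L$-Lipschitz function on $[-1,1]$ is uniformly within $CL/n$ of a polynomial of degree at most $n$, with $C$ absolute.

Write $L(w):=\{x\in\mathbb R^d:x_1=wx_2\}$.

**Lemma 2.1.** *Let $n\ge1$ and $\eta>0$. If a cone $E$ contains $L(w)$ for $n+1$ numbers $w\in[-1,1]$ at mutual distances at least $\eta/n$, then $\delta_n(E)\ge(\eta/700)^n$.*

*Proof.* Let $p$ be homogeneous of degree $n$, with $|p|\le1$ at the unit vectors of $E$. Fix $x_2\in[1/2,1]$ and $(x_3,\dots,x_d)$ of norm at most $1$. As a polynomial in $x_1$, $p$ is bounded by $2^n$ at the nodes $wx_2$, which are at least $\eta/(2n)$ apart. For $|x_1|\le1$, Lagrange interpolation gives

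$$|p(x)|\le\sum_{i=0}^n\frac{4^n(2n/\eta)^n}{i!\,(n-i)!}\le(16e/\eta)^n.$$

By (1), extending this to $x_2\in[-1,1]$ costs a factor $16^n$. Finally, $256e<700$. □

Given a positive sequence $(r_n)$ with $\sum1/r_n<\infty$, write

$$y_n:=\sum_{k\ge n}1/r_k,\qquad z_n:=\kappa_n+y_n .$$

Condition $(\mathrm C_\kappa)$ fails exactly when some such sequence satisfies $T(r_n)>z_n^n$ for all large $n$, say $n\ge n_0$. We may take it non-decreasing. Indeed, $z_n<1$ for $n\ge n_0$, so $z_n^n$ decreases there, and replacing $r_n$ by $\max_{n_0\le m\le n}r_m$ preserves the inequality. We call such a non-decreasing sequence a *witness* against $(\mathrm C_\kappa)$.

**Proposition 2.2.** *Let $\kappa$ be a profile and $T$ a tail function.*

(a) *If $m_n:=\int\|x\|^n\,dP$ is finite for all $n$ and $\sum m_n^{-1/n}=\infty$, then $T_P$ satisfies $(\mathrm C_\kappa)$.*

(b) *If $T(\rho_n)\le\kappa_n^n$ for a positive sequence with $\sum1/\rho_n=\infty$, or if $T(2n)\le\kappa_n^n$ for infinitely many $n$, then $T$ satisfies $(\mathrm C_\kappa)$.*

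(c) *If $\kappa_\infty:=\lim\kappa_n>0$, then $(\mathrm C_\kappa)$ is equivalent to*

$$\int_1^\infty\frac{\log T(r)}{r^2}\,dr=-\infty. \tag{2}$$

*Proof.* (a) A witness gives $m_{2n}\ge r_n^{2n}y_n^n$ for large $n$. Hence

$$m_{2n}^{-1/(2n)}\le(y_n-y_{n+1})/\sqrt{y_n}\le2(\sqrt{y_n}-\sqrt{y_{n+1}}).$$

Since $m_n^{-1/n}$ is non-increasing, the Carleman series would converge.

(b) In the first case a witness would satisfy $r_n<\rho_n$ eventually, which is impossible. For the second, a witness satisfies $n/r_n\to0$, so that $T(2n)\ge T(r_n)>\kappa_n^n$ eventually.

(c) We use the identity $\int_0^\infty\#\{n:r_n\le r\}\,r^{-2}dr=\sum1/r_n$. A witness gives $T(r)\ge\kappa_\infty^{n+1}$ on $[r_n,r_{n+1})$ for large $n$, so the integral in (2) converges.

Conversely, suppose that it converges. Fix $b\in(\kappa_1,1)$, and for large $n$ put $r_n:=\frac12\sup\{r:T(r)\ge b^n\}$. At most $\log T(r)/\log b$ of these indices satisfy $2r_n<r$, so $\sum1/r_n<\infty$. Then $T(r_n)\ge b^n>z_n^n$ eventually. □

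The next result shows exactly how the condition depends on the profile.

**Proposition 2.3.** *Let $\kappa,\kappa'$ be profiles. Every tail function satisfying $(\mathrm C_\kappa)$ satisfies $(\mathrm C_{\kappa'})$ if and only if, for some integer $A\ge1$, we have $\kappa'_n\ge\kappa_{An}^A$ for all large $n$.*

*Proof.* Suppose that $A$ exists. Let $(r_n)$ be a witness against $(\mathrm C_{\kappa'})$, and put $z_n':=\kappa_n'+y_n$. Fix $b\in(\kappa_1,1)$ and an integer $B>2A$ with $4^Ab^{B-2A}\le1$. Set $r^*_m:=r_n$ for $Bn\le m<B(n+1)$. For such $m$, with $n$ large,

$$z_m^*:=\kappa_m+\sum_{k\ge m}1/r_k^*\le\kappa_{An}+By_n\le\min\{b,\,2(z_n')^{1/(2A)}\}.$$

Thus $(z_m^*)^B\le z_n'$, and $(z_m^*)^m\le(z_n')^n<T(r_m^*)$. So $(\mathrm C_\kappa)$ fails.

Suppose now that no $A$ exists. Choosing $A_1,n_1,A_2,n_2,\dots$ in turn, we obtain increasing sequences of integers such that, with $m_j:=A_jn_j$,

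$$\kappa'_{n_j}+\sum_{i>j}1/A_i<\kappa_{m_j}^{A_j}.$$

Let $T:=1$ on $(0,m_1]$ and $T:=\kappa_{m_j}^{m_j}$ on $(m_j,m_{j+1}]$. By Proposition 2.2(b), $T$ satisfies $(\mathrm C_\kappa)$. For $n_j\le n<n_{j+1}$, put $r_n:=m_{j+1}$. Then $\kappa_n'+y_n<\kappa_{m_j}^{A_j}$, so $(\kappa'_n+y_n)^n<T(r_n)$. Hence $(\mathrm C_{\kappa'})$ fails. □

## 3. A Cramér–Wold theorem without moments in $\mathbb R^d$

**Theorem 3.1.** *Let $P,Q$ be Borel probability measures on $\mathbb R^d$, $d\ge2$, and let $\kappa$ be a profile. Suppose that:*

- *the tail $T_P$ satisfies $(\mathrm C_\kappa)$;*
- *the set $\mathcal E(P,Q)$ contains a $\kappa$-thick cone $E$.*

*Then $P=Q$.*

*Remarks.* (i) Taking $\kappa=0$ and using Proposition 2.2(a), we recover [10, Theorem 3.1]. As there, nothing is assumed about $Q$.

(ii) If $T$ satisfies $(\mathrm C_\kappa)$, then so does $T_P$ for each $P\in\mathcal P_T$. Hence every $\kappa$-thick cone determines $\mathcal P_T$.

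(iii) Increasing $\kappa$ weakens $(\mathrm C_\kappa)$, so each of these conditions implies (2). In particular, the tail $r^{-\alpha}$ satisfies none of them. The measures without moments that the theorem covers have tails that are very small at some scales and large at others.

For the proof, put $\sigma:=(P-Q)/2$, $\tau(r):=|\sigma|(\|x\|>r)$ and $\delta_n:=\delta_n(E)>0$. Fix a unit vector $v$, and let

$$g(s):=\int e^{is\langle v,x\rangle}d\sigma(x),\qquad M(t):=\max_{0\le s\le t}|g(s)|.$$

The following lemma moves a lower bound for $M$ towards the origin, and at the same time detects mass of $|\sigma|$ at a large distance.

**Lemma 3.2.** *Suppose that $M(t)\ge e^{-N}$, where $t>0$ and $N\ge1$ is an integer. Then there exist an integer $l\ge0$ and numbers $R>0$, $t'\in(0,t)$ such that, with $N':=(6+2l)N$ and $C_0:=24e^7$,*

$$M(t')\ge e^{-N'},\qquad \tau(R)\ge e^{-N'},\qquad \delta_N^{1/N}\le2^{1-l},$$

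$$t'\le2^{-l}t,\qquad N'/R\le C_02^{-l/2}(t-t').$$

*Proof.* Put $\gamma:=e^{-7}$, $\theta:=e^{-6N}=(e\gamma)^N$ and $\rho:=\gamma N/t$. Note that

$$e^{-N}-3\theta\ge\tfrac12e^{-N},\qquad \tfrac12e^{-N}8^{-N}\ge4\theta. \tag{3}$$

Let $p$ be the Taylor polynomial of degree $N-1$, at a point $s_0$, of $s\mapsto\int_{\|x\|\le r}e^{is\langle v,x\rangle}d\sigma$. Then

$$|g(s)-p(s)|\le\Big(\frac{e|s-s_0|}N\Big)^N\int_{\|x\|\le r}\|x\|^N d|\sigma|+\tau(r). \tag{4}$$

*Case 1: $\tau(\rho)>\theta$.* Choose $R\ge\rho$ with $\tau(R)>\theta\ge\tau(2R)$. Put $h:=\gamma N/(2R)\le t/2$, $t':=t-h/2$ and $l:=0$. With $r=2R$ and $s_0=t$, (4) gives $|g-p|\le2\theta$ on $[t-h,t]$.

Either $M(t')=M(t)$, or $|g|$ reaches $e^{-N}$ on $[t-h,t]$. In the latter case, (1) with $I=[t-h,t']$, together with (3), gives

$$M(t')\ge8^{-N}(e^{-N}-2\theta)-2\theta\ge\theta .$$

Also $N'/R=12h/\gamma=C_0(t-t')$. The remaining assertions are clear.

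*Case 2: $\tau(\rho)\le\theta$.* Call an integer $k\ge0$ *good* if $\tau(2^i\rho)\le\theta4^{-iN}$ for $0\le i\le k$. Thus $0$ is good. Let $k$ be good, and take $r=2^k\rho$ and $s_0=0$. Splitting into dyadic shells,

$$\int_{\|x\|\le r}\|x\|^Nd|\sigma|\le\rho^N\Big(1+\sum_{i<k}2^{(i+1)N}4^{-iN}\theta\Big)\le2\rho^N.$$

So (4) gives $|g(s)-p(s)|\le2\theta(s/t)^N+\theta4^{-kN}$ for $s\ge0$. By (3), it follows that $\max_{[0,t]}|p|\ge\frac12e^{-N}$. By (1) and (3),

$$M(2^{-k-1}t)\ge\tfrac12e^{-N}8^{-N}2^{-kN}-3\theta2^{-kN}\ge\theta2^{-kN}. \tag{5}$$

We now use the cone to bound $k$. We have

$$p(s)=\sum_{m<N}\frac{(is)^m}{m!}q_m(v),\qquad\text{where}\quad q_m(u):=\int_{\|x\|\le r}\langle u,x\rangle^m d\sigma.$$

If $u\in E$ is a unit vector, then $\langle u,x\rangle^m$ has $\sigma$-integral zero over the slab $\{|\langle u,x\rangle|\le r\}$. This slab contains the ball $\{\|x\|\le r\}$, so $|q_m(u)|\le r^m\tau(r)$. Since $q_m$ is a homogeneous polynomial of degree $m<N$, we get $|q_m(v)|\le r^m\tau(r)/\delta_N$. As $rt=2^k\gamma N$,

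$$\tfrac12e^{-N}\le\max_{[0,t]}|p|\le\delta_N^{-1}\,\theta4^{-kN}\,2^{kN}e^{\gamma N}.$$

Therefore $\delta_N\le2^{-kN}$.

In particular there is a largest good $k$. For this $k$, put $l:=k+1$, $R:=2^l\rho$ and $t':=2^{-l}t$. Then $\delta_N^{1/N}\le2^{1-l}$. By maximality, $\tau(R)>\theta4^{-lN}\ge e^{-N'}$, and (5) gives $M(t')\ge e^{-N'}$. Finally, since $6+2l\le6\cdot2^{l/2}$ and $t\le2(t-t')$,

$$N'/R=(6+2l)2^{-l}t/\gamma\le C_02^{-l/2}(t-t').\qquad\square$$

*Proof of Theorem 3.1.* The cone $E$ lies in no hyperplane, so it contains a basis of unit vectors $u_1,\dots,u_d$. Choose $K\ge1$ with $\|x\|\le K\max_i|\langle u_i,x\rangle|$ for all $x$. Equality of the projections gives $T_Q(r)\le d\,T_P(r/K)$, and hence

$$\tau(r)\le d\,T_P(r/K). \tag{6}$$

Suppose that $P\ne Q$. Then we can choose $v$, $t_0$ and $N_0$ with $M(t_0)\ge e^{-N_0}$. Apply Lemma 3.2 repeatedly: from $(t_j,N_j)$ it produces $l_j$, $R_j$ and $(t_{j+1},N_{j+1})$. Telescoping gives

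$$S_j:=\sum_{i\ge j}\frac{N_{i+1}}{R_i}\le C_02^{-l_j/2}t_j+C_0t_{j+1}\le2C_0t_0\,2^{-l_j/2}.$$

Being the tail of a convergent series, $S_j$ tends to $0$. Writing $S_j=\sqrt{S_j}\sqrt{S_j}$, we obtain $S_j=o(2^{-l_j/4})$. Since $N_j\to\infty$, (6) and the thickness of $E$ give, for large $j$,

$$T_P(R_j/K)\ge(e^{-7}8^{-l_j})^{N_j},\qquad\kappa_{N_j}\le2^{1-l_j}. \tag{7}$$

Fix $b\in(\kappa_1,1)$ and an integer $A>12$ with $3^{12}b^{A-12}<e^{-7}$. Define $r_n:=R_j/K$ for $AN_j\le n<AN_{j+1}$, the initial terms being arbitrary. Then $\sum1/r_n<\infty$. For $n$ in the $j$th block, with $j$ large,

$$z_n\le\kappa_{N_j}+AKS_j\le\min\{b,\ 3\cdot2^{-l_j/4}\}.$$

Hence $z_n^A\le b^{A-12}3^{12}8^{-l_j}<e^{-7}8^{-l_j}$. By (7), $z_n^n\le z_n^{AN_j}<T_P(r_n)$ for all large $n$. This contradicts $(\mathrm C_\kappa)$. □

The gain over the Carleman condition is strict for every cone covered by [10, Theorem 3.1].

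**Corollary 3.3.** *Let $E$ be a cone lying in no projective hypersurface, and put $\kappa_n:=\frac12\min_{1\le m\le n}\delta_m(E)^{1/m}>0$. Then $E$ determines every $P$ such that $T_P(2n)\le\kappa_n^n$ for infinitely many $n$. Some such $P$ has an everywhere positive density and satisfies $\int\log(1+\|x\|)\,dP=\infty$.*

*Proof.* The cone is $\kappa$-thick, so Theorem 3.1 and Proposition 2.2(b) give the first assertion.

For the second, choose increasing integers $(n_j)_{j\ge1}$ such that $c_j:=2^{-j}\kappa_{n_j}^{n_j}$ satisfies $c_j\log n_{j+1}\to\infty$. Put $c_0:=1-\sum_{j\ge1}c_j$ and $P:=\sum_{j\ge0}c_j\mu_j$, where $\mu_j$ is uniform on the ball $\{\|x\|\le n_{j+1}\}$. Then $T_P(2n_j)\le\sum_{i\ge j}c_i\le\kappa_{n_j}^{n_j}$. The logarithmic moment is at least $\frac12c_j\log(n_{j+1}/2)$ for every $j$, so it is infinite. □

## 4. Sharpness

Theorem 3.1 has an exact converse, for every tail function and every profile.

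**Theorem 4.1.** *Let $d\ge2$, let $T$ be a tail function and let $\kappa$ be a profile. Every $\kappa$-thick cone in $\mathbb R^d$ determines $\mathcal P_T$ if and only if $T$ satisfies $(\mathrm C_\kappa)$. If $(\mathrm C_\kappa)$ fails, then there are mutually singular $P,Q\in\mathcal P_T$ such that $\mathcal E(P,Q)$ is $\kappa$-thick.*

For a natural family of cones, the criterion is exact cone by cone.

**Theorem 4.2.** *Let $d\ge2$, let $T$ be a tail function, and let $w=(w_n)$ be a convex sequence in $(0,1)$ tending to $0$. Then $\bigcup_nL(w_n)$ determines $\mathcal P_T$ if and only if $T$ satisfies $(\mathrm C_w)$.*

*Remarks.* (i) By Proposition 2.3, the sequences $w_n=(n+1)^{-\alpha}$, $\alpha>0$, all determine the same classes $\mathcal P_T$. The sequences $w_n=\exp(-n^\beta)$, $\beta>0$, determine strictly fewer classes as $\beta$ increases. This gives the example in the Introduction.

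(ii) Necessity is asserted for classes defined by a tail bound. An individual measure may be determined for other reasons, such as moment determinacy. Nor do we claim that the numbers $\delta_n(E)$ decide the question for every individual cone.

The proofs rest on polynomial cut-off functions with prescribed zero lines.

**Lemma 4.3.** *Let $0<a'<a\le1$, let $N\ge1$ be an integer, and let $W$ be a set of at most $N$ real numbers of modulus at most $a/3000$. There is a real polynomial $g(x,y)=g(-x,-y)$, of degree at most $CN/(a-a')$ with $C$ absolute, which vanishes on the lines $x=wy$ $(w\in W)$ and satisfies, on $[-1,1]^2$:*

- *$|g|\le1+e^{-N}$;*
- *$|g-1|\le3e^{-N}$ when $|x|\ge a$;*
- *$|g|\le2\big(a'/(ea)\big)^{2N}$ when $|x|\le a'$.*

*Proof.* All estimates are for $|x|,|y|\le1$. Put $\eta:=1/300$. Apply Jackson's theorem, with error $\eta/2$, to the even piecewise linear function equal to $\eta/2$ for $|x|\le a'$ and to $1-\eta/2$ for $|x|\ge a$. Taking even parts, we obtain an even polynomial $p_0$ of degree $O(1/(a-a'))$ such that $0\le p_0\le1$, with $p_0\le\eta$ for $|x|\le a'$ and $p_0\ge1-\eta$ for $|x|\ge a$.

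Choose an odd integer $m\in[5/a,7/a]$, and put

$$k(x):=\Big(\frac{\sin(m\arcsin x)}{mx}\Big)^2.$$

This is an even polynomial of degree $2m-2$, with $0\le k\le1$, $k(0)=1$, and $k\le1/25$ for $|x|\ge a$. Bernstein's inequality for $k(\sin\varphi)$ gives $1-k(x)\le\pi m|x|\le22|x|/a$. Set

$$p:=p_0(1-k),\qquad h:=\sum_{i=2N}^{4N}\binom{4N}ip^i(1-p)^{4N-i}.$$

Then $h$ is even and divisible by $x^{2N}$. Moreover $0\le h\le1$, $h\le(4p)^{2N}$ and $1-h\le(4(1-p))^{2N}$. Consequently

$$1-h\le e^{-2N}\quad(|x|\ge a),\qquad h\le\big(a'/(ea)\big)^{2N}\quad(|x|\le a'), \tag{8}$$

$$h(x)\le(88|x|/a)^i\qquad(0\le i\le2N). \tag{9}$$

Let $\Pi(z):=\prod_{w\in W}(1-wz)$, and let $B$ be the product of $\Pi$ with the Taylor polynomial of degree $N-1$ of $1/\Pi$ at $0$. Then

$$B(z)=1+\sum_{i=N}^{2N-1}\beta_iz^i.$$

With $\omega:=a/3000$, the coefficients of $B$ are dominated by those of $(1+\omega z)^N(1-\omega z)^{-N}$. Evaluating this at $z=1/(2\omega)$ gives $|\beta_i|\le3^N(2\omega)^i\le(6\omega)^i$ for $i\ge N$.

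Now $\tilde h(x,y):=h(x)B(y/x)$ is a polynomial of degree at most $\deg h$. By (9),

$$|\tilde h-h|\le\sum_{i\ge N}(528/3000)^i\le\sum_{i\ge N}(2e)^{-i}\le e^{-N}.$$

Take $g:=h\tilde h$. On a line $x=wy$ with $w\in W$, either $x=0$ and $h(x)=0$, or $B(y/x)=0$. The three estimates follow from (8) and the last display. □

**Proposition 4.4.** *Suppose that $\kappa_n\to0$ and that $(r_n)$ is a witness against $(\mathrm C_\kappa)$. Let $(w_n)$ be any real sequence with $|w_n|\le z_{\lceil n/4\rceil}^{3/4}$ for large $n$. Then there are mutually singular $P,Q\in\mathcal P_T$ with $L(w_n)\subset\mathcal E(P,Q)$ for every $n$.*

*Proof.* It suffices to treat $d=2$, since the measures can then be placed on the first coordinate plane of $\mathbb R^d$. Constants $C$ below do not depend on $j$.

*Step 1: choice of scales.* Put $e_n:=1/(r_nz_n^{3/4})$. Since $1/r_n\le z_n-z_{n+1}$, we have $\sum e_n\le\int_0^{z_1}z^{-3/4}dz<\infty$. For $j\ge0$, let $n_j$ minimize $e_n$ over $2^j\le n<2^{j+1}$, so that $\sum2^je_{n_j}<\infty$. Set

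$$\zeta_j:=z_{n_j},\qquad R_j:=r_{n_j},\qquad b_j:=\sum_{i\ge0}2^{-|i-j|/2}\,2^ie_{n_i}.$$

Then $\sum b_j<\infty$, and

$$b_j\ge\frac{2^j}{R_j\zeta_j^{3/4}},\qquad b_i\ge2^{-|i-j|/2}b_j\quad(i,j\ge0). \tag{10}$$

Define

$$a_j:=\zeta_j^{1/2}\Big(1+\sum_{i\ge j}b_i\Big),\qquad\varepsilon_j:=a_j^{12\cdot2^j},\qquad N_j:=\lceil\log(1/\varepsilon_j)\rceil.$$

Then $a_j-a_{j+1}\ge\zeta_j^{1/2}b_j$. As $\zeta_j\to0$, we can fix $J$ such that, for $j\ge J$,

$$a_j\le\zeta_j^{1/3}\le1/e,\qquad |w_n|\le\zeta_j^{3/4}\le a_j/3000\quad(n\ge2^{j+3}).$$

In particular $N_j\ge12\cdot2^j$ and $\varepsilon_j\le\zeta_j^{2^{j+2}}$.

*Step 2: an infinite product.* For $j\ge J$, let $g_j$ be given by Lemma 4.3 with $a=a_j$, $a'=a_{j+1}$, $N=N_j$ and $W=\{w_n:2^{j+3}\le n<2^{j+4}\}$. Since $\log(1/a_j)\ge1$,

$$2N_j\Big(1+\log\frac{a_j}{a_{j+1}}\Big)\ge12\cdot2^{j+1}\log\frac1{a_{j+1}}.$$

Hence, on $[-1,1]^2$,

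$$|g_j|\le1+\varepsilon_j,\qquad|g_j-1|\le3\varepsilon_j\ \ (|x|\ge a_j),\qquad|g_j|\le2\varepsilon_{j+1}\ \ (|x|\le a_{j+1}).$$

The polynomials

$$G_j(x,y):=\prod_{n<2^{J+3}}(x-w_ny)^2\prod_{i=J}^jg_i(x,y)$$

are therefore uniformly bounded on the square. For $j>J$ they satisfy there

$$|G_j-G_{j-1}|=|G_{j-1}|\,|g_j-1|\le C\varepsilon_j. \tag{11}$$

To see this, use the bound on $g_j-1$ when $|x|\ge a_j$, and the bound on $g_{j-1}$ when $|x|\le a_j$.

Thus $G_j$ converges uniformly on the square to a function $G$ that vanishes on all the lines $x=w_ny$. Also $G(1,0)=\prod g_j(1,0)\ne0$, because $3\varepsilon_j<1$ and $\sum\varepsilon_j<\infty$.

Let $D_j:=1+\deg G_j$. By the degree bound in Lemma 4.3 and the second inequality in (10),

$$D_j\le C+C\sum_{i=J}^j\frac{2^i\log(1/\zeta_i)}{\zeta_i^{1/2}b_i}\le C\,\frac{2^j\log(1/\zeta_j)}{\zeta_j^{1/2}b_j}.$$

The first inequality in (10) and the bound $b_j\ge2^{-j/2}b_0$ now give, respectively,

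$$D_j\le CR_j\zeta_j^{1/4}\log(1/\zeta_j)=o(R_j),\qquad D_j\le C4^j/\zeta_j. \tag{12}$$

*Step 3: from polynomials to measures.* Define

$$\Psi(\xi):=\frac{\sin\|\xi\|}{\|\xi\|}\,\xi\qquad(\xi\in\mathbb R^2).$$

This odd map sends the plane into the closed unit disc, and sends each line through $0$ into itself. The function $\sin\|\xi\|/\|\xi\|$ is the characteristic function of the planar projection of the uniform law on the unit sphere of $\mathbb R^3$. So each component of $\Psi$ is the Fourier transform of a distribution supported in the closed unit disc.

Let $\psi\in L^2$ be the characteristic function of the uniform law on that disc, and note that $\psi(\pi/2,0)>0$. The function $\psi\cdot(G_j\circ\Psi)$ is real, even and square-integrable. It is thus the Fourier transform of a real $f_j\in L^2$. Since supports add under convolution, $f_j$ vanishes outside the disc of radius $D_j$. By the Cauchy–Schwarz inequality, Plancherel's theorem, (11) and (12),

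$$\|f_j-f_{j-1}\|_1\le CD_j\varepsilon_j\le C4^j\zeta_j^{2^{j+2}-1}.$$

Hence $f_j$ converges in $L^1$ to a real function $f$ with Fourier transform $\psi\cdot(G\circ\Psi)$. This transform vanishes on every $L(w_n)$, but not at $(\pi/2,0)$.

If $R_{j-1}\le r<R_j$ with $j$ large, then $f_{j-1}$ vanishes outside the disc of radius $r$, by (12). Therefore

$$\int_{\|x\|>r}|f|\le C\sum_{i\ge j}4^i\zeta_i^{2^{i+2}-1}=o\big(\zeta_j^{2^{j+1}}\big),$$

whereas $T(r)\ge T(R_j)>\zeta_j^{n_j}\ge\zeta_j^{2^{j+1}}$. So the integral is $o(T(r))$.

Finally, $f\ne0$ and $\int f=0$. As in [10, Theorem 3.5], let $P,Q$ have densities proportional to $f^+,f^-$. They have all the required properties. □

When $\kappa_n\not\to0$, we use Ingham's classical product [13] instead. Compare [2, Theorem 5.4].

**Proposition 4.5.** *Suppose that $\kappa_\infty>0$ and that $(\mathrm C_\kappa)$ fails. For every closed cone $E\ne\mathbb R^d$, there are mutually singular $P,Q\in\mathcal P_T$ with $E\subset\mathcal E(P,Q)$.*

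*Proof.* Let $(r_n)$ be a witness. Choose a cube $\xi_0+[-3\eta,3\eta]^d$ disjoint from $E$, with $\eta>0$. Put $K:=2\sqrt d/\kappa_\infty$, and take $n_0$ with $Ky_{n_0}\le\eta$. With $\operatorname{sinc}s:=(\sin s)/s$, set

$$u(s):=\operatorname{sinc}^2(\eta s)\prod_{n\ge n_0}\operatorname{sinc}(Ks/r_n),\qquad f(x):=\cos\langle\xi_0,x\rangle\prod_{i=1}^du(x_i).$$

The function $u$ is integrable, and is the characteristic function of a law on $[-3\eta,3\eta]$. So $f$ is a non-zero integrable function whose Fourier transform is supported in $\pm\xi_0+[-3\eta,3\eta]^d$, and hence vanishes on $E$.

If $r_n\le r<r_{n+1}$ and $\|x\|>r$, then some $|x_i|$ is at least $r_n/\sqrt d$. The factors of $u(x_i)$ with indices $n_0,\dots,n$ then have modulus at most $\kappa_\infty/2$. Thus $\int_{\|x\|>r}|f|\le C(\kappa_\infty/2)^n$, while $T(r)\ge\kappa_\infty^{n+1}$ for large $n$. Normalize $f^+$ and $f^-$ as before. □

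*Proof of Theorem 4.1.* Sufficiency follows from Theorem 3.1. Suppose then that $(\mathrm C_\kappa)$ fails.

If $\kappa_n\to0$, take a witness and apply Proposition 4.4 with $w_1:=0$ and

$$w_n:=z_{2^{j-1}}^{3/4}\,(n-2^j)/2^j\qquad(2^j\le n<2^{j+1},\ j\ge1).$$

For $2^{j-1}\le m<2^j$, the $j$th block contains $m+1$ numbers at mutual distances at least $z_m^{3/4}/(2m)$. By Lemma 2.1, for large $m$,

$$\delta_m(\mathcal E(P,Q))^{1/m}\ge z_m^{3/4}/1400>z_m>\kappa_m.$$

If $\kappa_\infty>0$, then by Proposition 4.5 it suffices to exhibit a $\kappa$-thick closed cone other than $\mathbb R^d$. Take $E:=\{x:|x_1|\le\|x\|\cos\alpha\}$ with $0<\alpha<\pi/4$. Let $p$ be homogeneous of degree $n$, with $|p|\le1$ at the unit vectors of $E$. Given unit vectors $v\notin E$ and $v'\perp v$, the average of the two values $p(v\cos\varphi\pm v'\sin\varphi)$ is a polynomial in $\cos\varphi$ of degree at most $n$. It is bounded by $1$ when $|\cos\varphi|\le\cos2\alpha$, since both points then lie in $E$. Chebyshev's inequality gives $|p(v)|\le(\sec2\alpha+\tan2\alpha)^n$. For small $\alpha$, it follows that $\delta_n(E)>\kappa_1^n$ for all $n\ge1$. □

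*Proof of Theorem 4.2.* The gaps $w_n-w_{n+1}$ are positive and non-increasing, so $w$ is a profile. If $(\mathrm C_w)$ fails, then a witness satisfies $w_n\le z_n\le z_{\lceil n/4\rceil}^{3/4}$ eventually, and Proposition 4.4 applies.

Conversely, suppose that $(\mathrm C_w)$ holds. Fix $n$ and put $h:=w_n/(4n)$. We claim that some $n+1$ terms of $w$ are at mutual distances at least $h$. If $w_n-w_{n+1}\ge h$, take the first $n+1$ terms. Otherwise all later gaps are smaller than $h$, so each interval $(2ih,(2i+1)h]$, $0\le i\le n$, contains a term. This proves the claim.

By Lemma 2.1, the cone $E:=\bigcup_nL(w_n)$ satisfies $\delta_n(E)^{1/n}\ge w_n/2800>w_n^2$ for large $n$. By Proposition 2.3 with $A=2$, $T$ satisfies $(\mathrm C_\kappa)$ for $\kappa_n:=w_n^2$. Theorem 3.1 completes the proof. □

## 5. Extension to infinite dimensions

The definitions of $\mathcal P_T$ and $\mathcal E(P,Q)$ make sense in a Hilbert space. There, the constant profiles give the exact tail condition for [10, Theorem 4.1].

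**Theorem 5.1.** *Let $\mu$ be a non-degenerate gaussian measure on an infinite-dimensional, separable real Hilbert space $\mathcal H$, and let $T$ be a tail function. The following are equivalent:*

- *$T$ satisfies (2);*
- *whenever $P\in\mathcal P_T$ and $Q$ is a Borel probability measure with $\mu(\mathcal E(P,Q))>0$, we have $P=Q$.*

*Proof.* Assume (2), and let $P,Q$ be as stated. The Fubini argument in the proof of [10, Theorem 4.1] uses no moment hypothesis. It yields finite-dimensional subspaces $G_n$, of dimension at least $2$ and with dense union, such that $\mathcal E(P,Q)\cap G_n$ has positive Lebesgue measure in $G_n$.

A cone in $\mathbb R^d$ whose directions have normalized surface measure $s>0$ satisfies $\delta_m\ge(s/(4d))^m$. This follows from the Brudnyi–Ganzburg inequality [6]; see [7, Lemma 3.2]. Such a cone is therefore thick for a constant positive profile.

The projection of $P$ onto $G_n$ obeys the same tail bound as $P$. By Proposition 2.2(c) and Theorem 3.1, the characteristic functions of $P$ and $Q$ agree on every $G_n$. By continuity they agree on $\mathcal H$, so $P=Q$.

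If (2) fails, Propositions 2.2(c) and 4.5 give distinct $P,Q\in\mathcal P_T$, carried by the span of two orthonormal vectors $e_1,e_2$, such that $\mathcal E(P,Q)$ contains $\{x:|\langle x,e_1\rangle|\le|\langle x,e_2\rangle|\}$. This set has positive $\mu$-measure. □

*Remark.* Suppose that $T_{P_0}$ satisfies (2), and that independent data are drawn from some $Q\ne P_0$. For $\mu$-almost every $h$, the laws of $\langle h,\cdot\rangle$ under $P_0$ and $Q$ differ. By the Glivenko–Cantelli theorem, the Kolmogorov–Smirnov statistic of the projected data then has a positive limit almost surely. So the random-projection goodness-of-fit test of Cuesta-Albertos, Fraiman and Ransford remains consistent against every alternative when (2) replaces the Carleman condition on the null law.
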